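# Sharp Approximation Limits of One-Layer Transformer: Linear Positional Encoding Dominates Logarithmic

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the one-layer approximation rates of Wang and E (2024) can be improved. Their upper bounds suggest that logarithmic relative positional encoding handles long memories exponentially better than linear encoding. In their one-layer, dot-product-free class, we prove that the order is the reverse. For every lag $T$ and every head number $H$, linear encoding is optimal in a family that contains the logarithmic one. Every encoding in this family needs exactly $T$ heads for nontrivial uniform error. With $H<T$ heads, linear encoding explains a fraction $\sim\frac1\pi\arcsin(H/T)$ of the variance of the target. For $\log T\le H\ll T$, logarithmic encoding loses a further factor $\log(T/H)$. Finally, on every polynomially decaying memory kernel, linear encoding matches logarithmic encoding after adding polylogarithmically many heads.

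## 1 Introduction

A Transformer with relative positional encoding (RPE) adds a penalty to each attention score, depending on the distance $s$ between the two tokens. Two common penalties are linear in $s$ (lin-RPE, or Alibi; Press et al., 2022) and logarithmic in $s$ (log-RPE; Chi et al., 2022).

Wang and E (2024) compared them through approximation theory. To recover the token $T$ steps back with one layer, $H$ heads and no dot product (DP), their Theorem 3.1 gives, for each $n$, the attention errors
$$C(n)\,\frac{e^{0.01(n+1)T}}{H^n}\quad\text{(lin-RPE)},\qquad C(n)\,\frac{T^{1.01(n+1)}}{H^n}\quad\text{(log-RPE)}.$$
Their Theorem 5.1 treats heavy-tailed memories with log-RPE, which they recommend over lin-RPE for such tasks. These theorems are upper bounds, so they leave three questions open:

**(i)** *Which RPE is best for a given lag and head number?*

**(ii)** *How many heads are necessary, and what can be achieved with fewer?*

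**(iii)** *Does any heavy-tailed memory have a better polynomial rate under log-RPE?*

**In this work**, we answer these questions in the hypothesis class of those two theorems. We place no limit on the weights, the embedding dimension or the width of the feed-forward network (FFN). **Our contributions** are the following.

- **The optimality of lin-RPE.** In a broad family of concave penalties, the linear one has the smallest error for every $T$ and $H$. The optimum is approached by letting all heads share nearly the same slope (Thm 3.1).

- **The exact number of heads.** For every RPE in this family, the best uniform error is $1$ if $H<T$ and $0$ if $H\ge T$ (Thm 3.2).

- **Sharp laws below the threshold.** In mean square, lin-RPE obeys an arcsine law (Thm 3.3), and log-RPE is worse by an unbounded factor (Thm 3.4). We find both leading constants.

- **Heavy tails do not need log-RPE.** On any polynomially decaying kernel, lin-RPE with $H+O(\log^2(1/\epsilon))$ heads comes within $\epsilon$ of the best error of log-RPE with $H$ heads (Thm 4.1).

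| Memory at lag $T$ | lin-RPE | log-RPE |
|---|---|---|
| Sufficient heads in Wang and E | $e^{O(T)}$ | $\mathrm{poly}(T)$ |
| Heads for uniform error below $1$ | exactly $T$ | exactly $T$ |
| Explained variance, $\log T\le H\ll T$ | $\sim\dfrac{H}{\pi T}$ | $\sim\dfrac{H}{\pi T\log(T/H)}$ |

The closest earlier lower bound is that of François et al. (2025): a linear recurrence with $H$ states explains at most a fraction $H/T$ of the variance. It applies to lin-RPE, but not to log-RPE, whose heads have no finite state. Appendix A discusses related work further.

## 2 Preliminaries

**Basic notations.** A *kernel* is a real sequence indexed by the lags $s=1,2,\dots$. Its $\ell^r$ norm is $\|\cdot\|_r$, and $\delta_T(s)=\mathbb I\{s=T\}$. Zeros of functions are counted with multiplicity.

### 2.1 Sequence modeling with long memories

Inputs are sequences $X=(x_t)_{t\in\mathbb Z}$. Tokens are scalars, except in Proposition 3.5. A kernel $\rho\in\ell^1$ defines the target
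$$\mathbf H^\rho_t(X)=\sum_{s\ge1}\rho(s)\,x_{t-s}.$$
We measure a model $\mathbf{TF}$ in two ways. The *uniform error*, used by Wang and E, is the supremum of $|\mathbf H^\rho_t-\mathbf{TF}_t|$ over $X\in[-1,1]^{\mathbb Z}$. The *root-mean-square error* is $(\mathbb E|\mathbf H^\rho_t-\mathbf{TF}_t|^2)^{1/2}$ for independent standard Gaussian tokens.

### 2.2 Transformer architecture

**Attention with RPE.** Fix a penalty function $u$. A DP-free head with slope $p>0$ gives lag $s\ge1$ a softmax weight proportional to $e^{-pu(s)}$. The slope is *valid* if these weights are summable. Lin-RPE has $u(s)=s$ and $p>0$. Log-RPE has $u(s)=\log s$ and $p>1$.

**Transformer hypothesis class.** A one-layer DP-free Transformer consists of an affine embedding, $H$ heads with valid slopes, a residual connection and a two-layer ReLU network. The embedding dimension and the width are arbitrary, so the class consists exactly of the maps
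$$\mathbf{TF}_t(X)=F(x_t,z_1,\dots,z_H),\qquad z_h=\sum_{s\ge1}e^{-p_hu(s)}x_{t-s},\tag{1}$$
with $F$ a two-layer ReLU network. The softmax denominators and any weight on lag $0$ are absorbed into $F$.

**Definition 2.1 (Admissible RPE).** A $C^2$ function $u:[1,\infty)\to[0,\infty)$ is *admissible* if it has a valid slope, $u'>0$, and $\log u'$ is convex and non-increasing.

Examples are $s$, $\log s$, the penalty $\log(1+as)$ of KERPLE with a fixed $a>0$, and $s^a$ for $0<a\le1$.

### 2.3 Expressive power via kernel approximation

Define
$$\mathcal V^u_H=\Big\{\sum_{h=1}^H\alpha_he^{-p_hu(\cdot)}:\ \alpha_h\in\mathbb R,\ p_h\text{ valid}\Big\},\qquad \mathcal E^u_r(\rho;H)=\inf_{f\in\mathcal V_H^u}\|\rho-f\|_r.$$
The following reduction is standard in optimal recovery and is proved in Appendix E.

**Proposition 2.2.** Over the class (1), the infimum of the uniform error is $\mathcal E_1^u(\rho;H)$, and the infimum of the root-mean-square error is $\mathcal E_2^u(\rho;H)$. Allowing all measurable $F$ changes neither value.

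## 3 Fixed, long but sparse memories

### 3.1 Problem formulation

**Target.** We study the delay $y_t=x_{t-T}$, whose kernel is $\delta_T$. It is the simplest member of the class $y_t=\psi(x_t,x_{t-T_1},\dots,x_{t-T_M})$ of Wang and E, and their attention layer handles that class by computing $M$ delays.

**Explained variance.** The zero predictor has error $1$ in both senses. The largest fraction of the variance that $H$ heads can explain is
$$R^u(H,T)=1-\mathcal E_2^u(\delta_T;H)^2=\sup_{0\ne f\in\mathcal V^u_H}\frac{f(T)^2}{\|f\|_2^2}.$$

### 3.2 Theoretical results and insights

**Theorem 3.1 (Optimality of lin-RPE).** Let $u$ be admissible and $H,T\ge1$. For every $f\in\mathcal V_H^u$ there are $q>0$ and a polynomial $P$ of degree less than $H$ such that $g(s)=P(s)e^{-qs}$ satisfies
$$g(T)=f(T),\qquad |g(s)|\le|f(s)|\quad\text{for all }s\ge1.$$
Consequently, for every $r\in[1,\infty]$,
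$$\mathcal E_r^u(\delta_T;H)\ \ge\ \mathcal E_r^{\rm lin}(\delta_T;H)=\inf_{q>0,\ \deg P<H}\big\|\delta_T-P(s)e^{-qs}\big\|_r.$$

**One time scale is best.** The kernel $P(s)e^{-qs}$ is a limit of $H$ lin-RPE heads whose slopes all tend to $q$. So for a single lag, nothing is gained by spreading the slopes or by choosing another admissible penalty. The theorem also transfers every lower bound for the delay from lin-RPE to the whole family.

**Theorem 3.2 (Exact number of heads).** For every admissible $u$,
$$\mathcal E_1^u(\delta_T;H)=\begin{cases}1,&H<T,\\0,&H\ge T.\end{cases}$$
Moreover, for every $\epsilon>0$, one set of $T$ slopes approximates each of $\delta_1,\dots,\delta_T$ within $\epsilon$ in $\ell^1$.

**The optimal uniform rate is a step function.** If $T_M$ is the largest lag, the attention error in Theorem 3.1 of Wang and E can be made arbitrarily small with $T_M$ heads. This holds for both RPE types and every $M$. With one head fewer, the delay $x_{t-T_M}$ cannot be approximated better than by zero.

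**Theorem 3.3 (Arcsine law).** As $H\to\infty$, uniformly in $T>H$,
$$R^{\rm lin}(H,T)=(1+o(1))\,\frac1\pi\arcsin\frac HT.$$
This asymptotic value is reached with slopes coalescing at $q=\operatorname{artanh}(H/T)$.

**The last head carries half of the variance.** Let $T\to\infty$. To explain a fixed fraction $\eta\in(0,1/2)$ of the variance, lin-RPE needs $(1+o(1))T\sin(\pi\eta)$ heads. With $T-1$ heads the best fraction is $1/2+o(1)$, and with $T$ heads it is $1$. By Theorem 3.1, every admissible RPE needs all $T$ heads for any fixed $\eta>1/2$.

**Theorem 3.4 (The cost of log-RPE).** As $H\to\infty$ and $T/H\to\infty$,
$$R^{\log}(H,T)\le(1+o(1))\,\frac{H}{\pi T\log(T/H)}.$$
If also $H\ge\log(T/H)$, the matching lower bound holds.

**Where the logarithm comes from.** Log-RPE works in the variable $\log s$. To resolve lag $T$, it must also resolve each of the roughly $\log(T/H)$ scales between $H$ and $T$, and its heads are shared among these scales.

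The next two propositions test the hypotheses.

**Proposition 3.5 (Attention with DP).** Let tokens range over the unit ball of $\mathbb R^d$, and let the target be the vector $x_{t-T}$. If $H<\min(T,d)$, every one-layer, $H$-head Transformer with DP and admissible RPE has uniform error at least $1$.

**Proposition 3.6 (A two-head example).** For the non-admissible penalty $u(s)=s!$ and every $T\ge2$, we have $\mathcal E_1^u(\delta_T;2)\le6/\sqrt{T-1}$.

Thus monotonicity of the penalty is not enough for our lower bounds. In this example, much *faster* decay removes the dependence of the head number on $T$. The proofs for this section are in Appendix B.

## 4 Essentially sparse memories

### 4.1 Problem formulation

Wang and E also consider targets $\psi(\mathbf H^{\rho_1}_t,\dots,\mathbf H^{\rho_M}_t)$ with general kernels. They assign a group of heads to each kernel, so we study one kernel $\rho$ at a time.

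A single power law is known to be well approximated by exponentials (Beylkin and Monzón, 2010). This does not answer question (iii). Replacing the heads one by one multiplies their number. It also gives an error proportional to $\sum_h|\alpha_h|$, which is uncontrolled when heads cancel. The next theorem avoids both losses.

### 4.2 Theoretical results and insights

**Theorem 4.1 (Simulation with additive overhead).** There is an absolute constant $C$ such that the following holds. For all $\rho\in\ell^1$, $r\in\{1,2\}$, $H,N\ge1$, $\epsilon\in(0,1/2]$ and integers $n\ge C\log^2(N/\epsilon)$,
$$\mathcal E_r^{\rm lin}(\rho;H+n)\le\mathcal E_r^{\log}(\rho;H)+\epsilon\|\rho\|_1+\sum_{s>N}|\rho(s)|.$$
In particular, for each $\beta>1$ there are $C_\beta,c_\beta>0$ such that, whenever $|\rho(s)|\le s^{-\beta}$,
$$\mathcal E_r^{\rm lin}(\rho;H+n)\le\mathcal E_r^{\log}(\rho;H)+C_\beta e^{-c_\beta\sqrt n}\qquad(H,n\ge1).\tag{2}$$

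**Rethinking the curse of memory.** Suppose log-RPE approximates such a kernel at the rate $AH^{-\alpha}$. Take $n$ of order $\log^3H$ in (2). Then lin-RPE achieves $(1+o(1))AH^{-\alpha}$, with the same exponent and the same constant. Every polynomial kernel rate of log-RPE is therefore also a rate of lin-RPE, and hence of real diagonal linear recurrences.

**The overhead has the right order.** For a pure power law, one log-RPE head is exact. Song (2026, Theorem 1) shows that $n$ exponentials leave a squared error $e^{-\Theta(\sqrt n)}$ on that target. So the order $\sqrt n$ in (2) cannot be improved.

Theorem 4.1 is proved in Appendix C.

## 5 Conclusion and Future Work

In one DP-free layer, the exponential gap between the known bounds for lin-RPE and log-RPE does not reflect their expressive power. Lin-RPE is never worse on a delay, is better by an unbounded factor in mean square, and matches every polynomial rate on heavy-tailed kernels.

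These results concern approximation only. Coalescing slopes require large weights, so we make no claim about what training finds. We also make no claim about deeper networks. Two questions remain open: the limit of $R^{\log}(H,T)$ when $H/T$ is fixed, and whether Theorem 3.1 extends to all concave penalties.

## References

- G. Beylkin and L. Monzón. Approximation by exponential sums revisited. *Appl. Comput. Harmon. Anal.* 28, 2010.
- P. Borwein and T. Erdélyi. Pointwise Remez- and Nikolskii-type inequalities for exponential sums. *Math. Ann.* 316, 2000.
- T.-C. Chi, T.-H. Fan, P. Ramadge and A. Rudnicky. KERPLE: Kernelized relative positional embedding for length extrapolation. *NeurIPS*, 2022.
- T. Erdélyi. Inequalities for exponential sums. *Sb. Math.* 208, 2017. Numbering follows arXiv:1602.02315.
- A. François, A. Orvieto and F. Bach. An uncertainty principle for linear recurrent neural networks. arXiv:2502.09287, 2025.
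- K. Johansson. Shape fluctuations and random matrices. *Comm. Math. Phys.* 209, 2000.
- A. Kuijlaars and W. Van Assche. The asymptotic zero distribution of orthogonal polynomials with varying recurrence coefficients. *J. Approx. Theory* 99, 1999.
- Z. Li, J. Han, W. E and Q. Li. Approximation and optimization theory for linear continuous-time recurrent neural networks. *JMLR* 23, 2022.
- P. Mäkilä and J. Partington. Laguerre and Kautz shift approximations of delay systems. *Int. J. Control* 72, 1999.
- D. Newman. Rational approximation to $|x|$. *Michigan Math. J.* 11, 1964.
- G. Pólya and G. Szegő. *Problems and Theorems in Analysis II*, Part V. Springer, 1976.
- O. Press, N. Smith and M. Lewis. Train short, test long: Attention with linear biases enables input length extrapolation. *ICLR*, 2022.
- Y. Ran-Milo, E. Lumbroso, E. Cohen-Karlik, R. Giryes, A. Globerson and N. Cohen. Provable benefits of complex parameterizations for structured state space models. *NeurIPS*, 2024.
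- Y. Song. The cost of long memory: State, context, and stability complexity in sequence models. arXiv:2610.08816, 2026.
- G. Szegő. *Orthogonal Polynomials*, 4th ed. AMS, 1975.
- M. Wang and W. E. Understanding the expressive power and mechanisms of Transformer for sequence modeling. *NeurIPS*, 2024. arXiv:2402.00522.

---

# Appendix

## A Detailed Related Works

**Delays in linear recurrences.** François et al. (2025) prove, in our indexing, the bound $H/T$ on explained variance for complex poles. They match it up to a constant with a complex construction. Like them, we express the error through a Blaschke product. Theorem 3.3 gives the sharp answer for positive real poles. Ran-Milo et al. (2024) use Vandermonde matrices to fit a finite impulse response with as many real poles as taps. They also show that a delay then requires exponentially large parameters. Repeated poles, or Laguerre filters, are a classical way to approximate delays (Mäkilä and Partington, 1999). Theorem 3.1 proves that they are optimal among positive real poles in every $\ell^r$ norm.

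**Inequalities for exponential sums.** Borwein and Erdélyi (2000) and Erdélyi (2017, Theorem 7.1) bound an exponential sum at an interior point by its $L^2$ norm, sharply up to constants. The Pinkus–Smith comparison lemmas (Erdélyi, 2017, Lemmas 12.8–12.9) compare sets of exponents when the point is outside the open interval. Our Lemma D.2 applies at interior points and lets the common exponent depend on the point. With Corollary B.1, it gives the sharp asymptotic constant on the half-line.

**Meixner asymptotics.** For one repeated pole, the explained variance is the density of a Meixner ensemble. Its limit for a fixed pole is known (Johansson, 2000), and obtaining arcsine laws from three-term recurrences is standard (Kuijlaars and Van Assche, 1999). We give a direct proof because we need an error $o(H/T)$ uniformly in the pole and the lag.

**Heavy-tailed memories.** Li et al. (2022) study the curse of memory for linear recurrences. Beylkin and Monzón (2010) and Song (2026) approximate power laws by exponentials. Theorem 4.1 covers arbitrary signed combinations of power laws. Its additional poles are geometrically spaced, following Newman (1964).

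## B Proof of Section 3

### B.1 Proof of Theorem 3.1

If $f(T)=0$, take $g=0$. Assume $f(T)\ne0$.

**Step I. Merge the slopes.** Apply Lemma D.2 in the variable $v=u(s)$ at $v_0=u(T)$. We obtain $p>0$, $A\ne0$ and real numbers $v_1,\dots,v_k$, with $k<H$, such that
$$\tilde f(s)=Ae^{-pu(s)}\prod_{j=1}^k\big(u(s)-v_j\big)$$
satisfies $\tilde f(T)=f(T)$ and $|\tilde f|\le|f|$.

**Step II. Straighten the penalty.** Extend $\log u'$ to $(-\infty,1]$ by its tangent line at $1$, and extend $u$ by integration. Then $u'$ is log-convex and non-increasing on $\mathbb R$. We have $u(s)\to\infty$ as $s\to\infty$, because a valid slope exists. We have $u(s)\to-\infty$ as $s\to-\infty$, because $u'\ge u'(1)$ there. Hence $v_j=u(z_j)$ for some real $z_j$, and
$$\tilde f(s)=A\,G(s)\prod_{j=1}^k(s-z_j),\qquad G(s)=e^{-pu(s)}\prod_{j=1}^k\int_0^1u'\big(z_j+\theta(s-z_j)\big)\,d\theta.$$
Mixtures of log-convex functions are log-convex, by Hölder's inequality. So each integral is a positive, non-increasing, log-convex function of $s$. Since $u$ is concave, $\log G$ is convex. Moreover $q:=-(\log G)'(T)\ge pu'(T)>0$. The tangent line at $T$ gives $G(s)\ge G(T)e^{-q(s-T)}$, so we may take
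$$g(s)=A\,G(T)\,e^{-q(s-T)}\prod_{j=1}^k(s-z_j).$$

**The final bound.** We have $|\delta_T-g|\le|\delta_T-f|$ at every lag. By Lemma E.1, every kernel $P(s)e^{-qs}$ with $\deg P<H$ lies in the $\ell^1$ closure of $\mathcal V_H^{\rm lin}$. This gives the inequality, and the case $u(s)=s$ gives the equality. ∎

### B.2 Proof of Theorem 3.2

**Case $H<T$.** By Theorem 3.1 it suffices to consider $g(s)=P(s)e^{-qs}$ with $\deg P<H$. The $H$-th difference of $P$ vanishes, so for every integer $a\ge1$,
$$\sum_{j=0}^H(-1)^j\binom Hje^{qj}\,g(a+j)=0.$$
Let $j^*$ maximize $\binom Hje^{qj}$, and take $a=T-j^*\ge1$. The identity gives $|g(T)|\le\sum_{s\ne T}|g(s)|$. Therefore
$$\|\delta_T-g\|_1\ge|1-g(T)|+|g(T)|\ge1.$$
The zero kernel attains this value.

**Case $H\ge T$.** For $1\le k\le T$, put
$$f_k(s)=e^{-p(u(s)-u(k))}\prod_{j=1}^{k-1}\frac{u(s)-u(j)}{u(k)-u(j)}.$$
This kernel equals $\delta_k$ on $s\le k$. By dominated convergence, $\sum_{s>k}|f_k(s)|\to0$ as $p\to\infty$. Fix a large $p$. Lemma E.1 then approximates all the $f_k$ with the same slopes $p,p+\eta,\dots,p+(T-1)\eta$. ∎

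### B.3 Proof of Theorem 3.3

We use the Hardy space facts of Appendix E. Let $R_q$ be the maximum of $g(T)^2/\|g\|_2^2$ over nonzero $g=P(s)e^{-qs}$ with $\deg P<H$. By Theorem 3.1, $R^{\rm lin}(H,T)=\sup_qR_q$. Put
$$\lambda=e^{-q},\qquad c=\frac{1+\lambda^2}{1-\lambda^2}=\coth q,\qquad \sigma=\frac{2\lambda}{1-\lambda^2},\qquad\theta_0=\arcsin\frac HT.$$
Note that $c^2-\sigma^2=1$.

**Step I. An exact formula.** Write $B_\lambda^H=\sum_{k\ge0}b_kz^k$. The number $R_q$ is the squared norm of the projection of $z^{T-1}$ onto $(B_\lambda^H\mathbb H^2)^\perp$. Hence
$$R_q=1-\sum_{j\ge0}\langle z^{T-1},z^jB_\lambda^H\rangle^2=1-\sum_{k<T}b_k^2=\sum_{k\ge T}b_k^2.\tag{3}$$

**Step II. A three-term recurrence.** Consider the Dirichlet form
$$[F,G]=\sum_{k\ge1}kF_kG_k=\frac1\pi\int_{|z|<1}F'\,\overline{G'}\,dA,$$
where $F_k,G_k$ are real Taylor coefficients. It is invariant under automorphisms of the disk. So the functions $e_j=B_\lambda^j/\sqrt j$, $j\ge1$, are orthonormal for it. In particular, $\mathbb P(\kappa=k)=kb_k^2/H$ defines a random integer $\kappa$. By (3),
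$$R_q=\frac HT\,\mathbb E\,\xi(\kappa),\qquad \xi(x)=\begin{cases}T/x,&x\ge T,\\0,&x<T.\end{cases}\tag{4}$$

Let $D=z\,\frac d{dz}$. A direct computation gives $DB_\lambda=\frac\sigma2(1+B_\lambda^2)+cB_\lambda$. Thus, modulo constant functions,
$$De_j=\tfrac\sigma2\sqrt{j(j-1)}\,e_{j-1}+cj\,e_j+\tfrac\sigma2\sqrt{j(j+1)}\,e_{j+1}.$$
Also $\mathbb E\kappa^m=[D^me_H,e_H]$. In particular, $\mathbb E\kappa=cH$ and $\operatorname{Var}\kappa=\sigma^2H^2/2$.

For the uniform upper bound, take any sequence of triples $(H,T,q)$ with $H\to\infty$ and $T>H$. After passing to a subsequence, $H/T$ converges and $H\sigma/c\to a\in[0,\infty]$.

**Step III. The case $a=\infty$.** The matrix of $(D-cH)/(\sigma H)$ has diagonal entries $(j-H)c/(\sigma H)$ and off-diagonal entries $\sqrt{j(j+1)}/(2H)$. For bounded $|j-H|$, these tend to $0$ and $1/2$. So each moment of $(\kappa-cH)/(\sigma H)$ tends to that of $\cos\omega$, with $\omega$ uniform on $[0,\pi]$.

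The limit law is compactly supported and has no atoms, so the distribution functions converge uniformly. Since $\xi$ has total variation $2$, formula (4) yields
$$R_q=\frac1\pi\int_0^\pi\frac{\mathbb I\{c+\sigma\cos\omega\ge T/H\}}{c+\sigma\cos\omega}\,d\omega+o(H/T).$$
Substitute $\tan(\theta/2)=(c-\sigma)\tan(\omega/2)$. Then $(c+\sigma\cos\omega)(c-\sigma\cos\theta)=1$ and $d\theta=d\omega/(c+\sigma\cos\omega)$. Therefore
$$R_q=\frac1\pi\Big|\big\{\theta\in[0,\pi]:c-\sigma\cos\theta\le H/T\big\}\Big|+o(H/T).\tag{5}$$

For $\theta\ge\pi/2$ we have $c-\sigma\cos\theta\ge1>H/T$. For every $\theta$, Cauchy–Schwarz gives $\sigma\cos\theta+\sin\theta\le c$. So the set in (5) lies in $[0,\theta_0]$. Since $\theta_0\ge H/T$, we get $R_q\le(1+o(1))\theta_0/\pi$.

**Step IV. The case $a<\infty$.** Now $\sigma\to0$, $c\to1$ and $H\lambda=H\sigma/(c+1)\to a/2$.

If $\lim H/T<1$, Chebyshev's inequality gives $\mathbb P(\kappa\ge T)\to0$. Then $R_q=o(H/T)$ by (4).

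If $H/T\to1$, note that, uniformly on the circle $z=e^{i\theta}$,
$$z^{-H}B_\lambda(z)^H=\Big(\frac{1-\lambda\bar z}{1-\lambda z}\Big)^H\longrightarrow e^{ia\sin\theta}.$$
The limit has $L^2$ norm $1$ and is invariant under $\theta\mapsto\pi-\theta$. So its Fourier coefficients at $k$ and $-k$ have equal modulus. By (3),
$$R_q\le\sum_{k\ge1}b_{H+k}^2\le\tfrac12+o(1)=(1+o(1))\,\theta_0/\pi.$$

**Step V. The optimal slope.** Take $q=\operatorname{artanh}(H/T)$, so that $c=1/\sin\theta_0$ and $\sigma=\cot\theta_0$. Then
$$H\sigma/c=H\cos\theta_0\ge\frac{H\sqrt{2H+1}}{H+1}\to\infty.$$
Thus (5) applies, and its set is exactly $[0,\theta_0]$. ∎

**Corollary B.1 (Half-line inequality).** There are numbers $\epsilon_N\to0$ such that, for all $y,q>0$ and $g(x)=P(x)e^{-qx}$ with $\deg P<N$,
$$g(y)^2\le(1+\epsilon_N)\,\frac N{\pi y}\int_0^\infty g^2.$$
For $q=N/y$, some $P\ne0$ satisfies the reverse inequality with the factor $1-\epsilon_N$.

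*Proof.* Apply Theorem 3.3 with $N$ heads to the kernel $s\mapsto g(sy/T)$, and let $T\to\infty$. The Riemann sums $\frac yT\sum_sg(sy/T)^2$ tend to $\int_0^\infty g^2$, which gives the first claim.

For the second, write a maximizer for the slope in Step V as $P_T(x)e^{-q_Tx}$, where $x=sy/T$. Then $q_T=\frac Ty\operatorname{artanh}\frac NT\to N/y$. Normalize the coefficient vector of $P_T$ and pass to a convergent subsequence. The Riemann sums converge by dominated convergence. ∎

### B.4 Proof of Theorem 3.4

Put $\Lambda=\log(T/H)$ and $\chi(x)=xe^{1-x}$. Note that $\chi(0)=0$, $\chi(1)=1$ and $0\le\chi\le1$ on $[0,\infty)$. Fix $\epsilon\in(0,1/4)$ and let $m=\lceil\epsilon H\rceil$. Implied constants may depend on $\epsilon$.

By Lemma D.2, for the upper bound it suffices to treat $f(s)=s^{-p}Q(\log s)$ with $p>1$ and $\deg Q<H$.

**Step I. Upper bound for $p\le H\Lambda$.** Let $a=\lceil H\Lambda^2\rceil$ and $y=\log(T/a)=(1+o(1))\Lambda$. Define
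$$g(x)=(ae^x)^{1/2}f(ae^x)\,\chi(x/y)^m.$$
This has the form in Lemma D.3, with total degree less than $H+m$ and $q=p-\frac12+m/y=O(H\Lambda)$. The relative error in that lemma is $O(1/\Lambda)$. Using Corollary B.1 as well,
$$\|f\|_2^2\ge\sum_{s\ge a}\frac{g(\log(s/a))^2}s\ge(1-o(1))\int_0^\infty g^2\ge(1-o(1))\frac{\pi y}{H+m}\,g(y)^2.$$
Since $g(y)^2=Tf(T)^2$, we obtain, uniformly in $f$,
$$\frac{f(T)^2}{\|f\|_2^2}\le(1+\epsilon+o(1))\frac H{\pi T\Lambda}.$$

**Step II. Upper bound for $p>H\Lambda$.** Let $\Delta=\lfloor T/(4H)\rfloor\ge T/(8H)$. The interval $[T/4,T/2]$ contains $\Delta$ disjoint integer progressions $s_0<\dots<s_{H-1}$ of step $\Delta$. On each of them,
$$|\log s_i-\log s_j|\ge\frac{|i-j|}{4H},\qquad|\log T-\log s_j|\le2.$$
Lagrange interpolation gives
$$|Q(\log T)|\le\sum_{j=0}^{H-1}\frac{(8H)^{H-1}}{j!\,(H-1-j)!}\,|Q(\log s_j)|\le(16e)^H\max_j|Q(\log s_j)|.$$
Hence $|f(T)|\le(16e)^H2^{-p}\max_j|f(s_j)|$. Square this and sum over the progressions to get
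$$\frac{f(T)^2}{\|f\|_2^2}\le\frac{8H}T\big(16e\,2^{-\Lambda}\big)^{2H}=o\Big(\frac H{T\Lambda}\Big).$$

**Step III. Lower bound for $H\ge\Lambda$.** Now let $a=m$, $N=H-2m$ and $y=\log(T/a)=\Lambda+O(1)$. Corollary B.1 provides a nonzero $g_0(x)=P(x)e^{-Nx/y}$ with $\deg P<N$ and
$$g_0(y)^2\ge(1-o(1))\frac N{\pi y}\int_0^\infty g_0^2.$$
Put $g(x)=g_0(x)\chi(x/y)^m$ for $x\in\mathbb R$, and
$$f(s)=s^{-1/2}\,g\big(\log(s/a)\big)\prod_{j=1}^{a-1}\chi\Big(\frac{\log(s/j)}{\log(T/j)}\Big).$$
Then $f(s)=s^{-p}Q(\log s)$ with $\deg Q<H$ and $p\ge\frac12+(H-m)/y$. Since $H\ge\Lambda$, eventually $p>1$. By Lemma E.1, $f$ lies in the closure of $\mathcal V_H^{\log}$.

The product over $j$ vanishes at $s=1,\dots,a-1$, lies in $[0,1]$ for $s\ge a$, and equals $1$ at $s=T$. Lemma D.3 applies to $g$ with $q=(H-m)/y$ and relative error $O(1/H+1/\Lambda)$. Therefore
$$\|f\|_2^2\le(1+o(1))\int_0^\infty g^2\le(1+o(1))\int_0^\infty g_0^2,\qquad f(T)^2=\frac{g_0(y)^2}T.$$
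This gives $R^{\log}(H,T)\ge(1-2\epsilon-o(1))H/(\pi T\Lambda)$. Letting $\epsilon\to0$ in Steps I and III completes the proof. ∎

### B.5 Proof of Proposition 3.5

Fix the Transformer and set $x_t=0$. The embedding is affine, so the DP score of head $h$ at lag $s$ is $\langle w_h,x_{t-s}\rangle+c_h$ for some fixed $w_h\in\mathbb R^d$ and $c_h\in\mathbb R$. Since $H<d$, some unit vector $v$ is orthogonal to every $w_h$.

By Theorem 3.2, $\delta_T$ has $\ell^1$ distance $1$ from the span of the kernels $e^{-p_hu}$. The Hahn–Banach theorem gives a sequence $(a_s)$ with $|a_s|\le1$ and $a_T=1$ that annihilates this span. On the two inputs $x_{t-s}=\pm a_sv$, all DP scores are constant in $s$, and each head returns the same value on both. The two targets are $v$ and $-v$, so one of the two errors is at least $1$. ∎

### B.6 Proof of Proposition 3.6

Let $p_k=1/(k!\sqrt k)$. We have $\sum_{s=1}^k s!\le2\,k!$, and $(k+j)!\ge jk\cdot k!$ for $j\ge1$. Hence
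$$\big\|e^{-p_ku}-\mathbb I\{\cdot\le k\}\big\|_1\le\sum_{s=1}^kp_k\,s!+\sum_{j\ge1}e^{-j\sqrt k}\le\frac3{\sqrt k}.$$
Now approximate $\delta_T$ by $e^{-p_Tu}-e^{-p_{T-1}u}$. ∎

## C Proof of Section 4

### C.1 Proof of Theorem 4.1

Let $f(s)=\sum_{h=1}^H\alpha_hs^{-p_h}$ belong to $\mathcal V_H^{\log}$. The zero kernel is available, so we may assume $\|\rho-f\|_r\le\|\rho\|_r$. Then $\|f\|_2\le2\|\rho\|_1$.

Put $\eta=\epsilon/(2N)$ and $\gamma=\sqrt{1-\eta}$. For any kernel $g$, write $g_\gamma(s)=\gamma^{s-1}g(s)$.

**Step I. A representation with few sign changes.** We have
$$f(s)=\int_0^\infty e^{-qs}\mu(q)\,dq,\qquad\mu(q)=\sum_{h=1}^H\frac{\alpha_h}{\Gamma(p_h)}q^{p_h-1}.$$
The function $\mu$ is an exponential sum in $\log q$. By Lemma D.1, it changes sign at most $H-1$ times. Let $\nu$ be the image of $e^{-q}\mu(q)\,dq$ under $\lambda=\gamma e^{-q}$. It is a finite signed measure on $(0,\gamma)$, and $f_\gamma(s)=\int\lambda^{s-1}d\nu(\lambda)$.

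By Appendix E, every finite Blaschke product $B$ with zeros in $(0,1)$ satisfies
$$\operatorname{dist}_{\ell^2}(f_\gamma,K_B)^2=\iint\frac{B(\lambda)B(\lambda')}{1-\lambda\lambda'}\,d\nu(\lambda)\,d\nu(\lambda').\tag{6}$$

**Step II. Remove the cancellation.** Let $B^{(1)}$ have a simple zero at each sign change of the density of $\nu$. Its degree is less than $H$, and the measure $B^{(1)}d\nu$ has one sign. So for $B=B^{(1)}$, the right side of (6) is the mass of a nonnegative measure. For any further product $B^{(2)}$, it follows that
$$\operatorname{dist}\big(f_\gamma,K_{B^{(1)}B^{(2)}}\big)\le\sup_{[0,\gamma]}|B^{(2)}|\cdot\operatorname{dist}\big(f_\gamma,K_{B^{(1)}}\big)\le2\|\rho\|_1\sup_{[0,\gamma]}|B^{(2)}|.$$
This bound does not involve the coefficients $\alpha_h$.

**Step III. Add geometrically spaced poles.** Set
$$J=\lceil\operatorname{artanh}\gamma\rceil,\qquad k=\Big\lceil\log_2\frac4{\epsilon\sqrt\eta}\Big\rceil,\qquad B^{(2)}=\prod_{j=1}^JB_{\tanh(j-1/2)}^{\,k}.$$
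We have $B_{\tanh a}(\tanh\tau)=\tanh(\tau-a)$ and $\tanh\frac12<\frac12$. So $|B^{(2)}|\le2^{-k}$ on $[0,\gamma]$. Since $\operatorname{artanh}\gamma\le\frac12\log(4/\eta)$, the degree $Jk$ is at most $C\log^2(N/\epsilon)\le n$.

Hence some $g\in K_{B^{(1)}B^{(2)}}$ has $\|f_\gamma-g\|_2\le\frac12\epsilon\sqrt\eta\,\|\rho\|_1$. By Cauchy–Schwarz,
$$\|f_{\gamma^2}-g_\gamma\|_1\le(1-\gamma^2)^{-1/2}\|f_\gamma-g\|_2\le\tfrac\epsilon2\|\rho\|_1.$$
Lemma E.1, applied to each pole, puts $g_\gamma$ in the $\ell^1$ closure of $\mathcal V^{\rm lin}_{H+n}$.

**The final bound.** For $s\le N$ we have $1-\gamma^{2(s-1)}\le N\eta=\epsilon/2$. Therefore
$$\begin{aligned}\|\rho-g_\gamma\|_r&\le\|\rho-\rho_{\gamma^2}\|_1+\|(\rho-f)_{\gamma^2}\|_r+\|f_{\gamma^2}-g_\gamma\|_1\\&\le\|\rho-f\|_r+\epsilon\|\rho\|_1+\sum_{s>N}|\rho(s)|.\end{aligned}$$
Take the infimum over $f$.

For (2) with large $n$, choose $\epsilon=e^{-c\sqrt n}$ and $N=\lceil1/\epsilon\rceil$, with a small absolute $c>0$. For bounded $n$, use $\mathcal E_r^{\rm lin}\le\|\rho\|_1$ and enlarge $C_\beta$. ∎

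## D Key Lemmas about Approximation

### D.1 Merging the exponents of an exponential sum

In this subsection, $f(v)=\sum_{h=1}^n\alpha_he^{-p_hv}$ with real $p_1<\dots<p_n$ and real $\alpha_h\ne0$. The first lemma follows Laguerre's proof of Descartes' rule of signs (Pólya and Szegő, 1976).

**Lemma D.1.** The function $f$ has $k\le n-1$ real zeros $v_1,\dots,v_k$. If $k\ge n-2$, there is a positive measure $\nu$ on $[p_1,p_n]$ with
$$f(v)=\pm\prod_{j=1}^k(v-v_j)\int e^{-pv}\,d\nu(p).$$

*Proof.* Say that a signed measure on $[p_1,p_n]$ has at most $m$ sign changes if this interval splits into at most $m+1$ consecutive intervals, on each of which the measure has one sign.

Let $\nu\ne0$ be such a measure, and suppose that $G(v)=\int e^{-pv}d\nu(p)$ vanishes at $a$. Then $m\ge1$. The function $W(p)=\int_{[p_1,p]}e^{-ra}d\nu(r)$ vanishes for $p<p_1$ and for $p\ge p_n$. Integration by parts gives
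$$G(v)=(v-a)\int_{p_1}^{p_n}e^{-pv}\,e^{pa}W(p)\,dp.$$
Suppose $W$ takes nonzero values of alternating signs at $r_1<\dots<r_j$. Then $e^{-ra}d\nu(r)$ gives masses of alternating signs to the $j+1$ intervals $[p_1,r_1],(r_1,r_2],\dots,(r_j,p_n]$. This forces $j\le m$. So the new measure $e^{pa}W(p)\,dp$ has at most $m-1$ sign changes.

Start from the point masses $\alpha_h$ at $p_h$, with $m=n-1$, and divide out the real zeros one at a time. This shows $k\le n-1$. It leaves a transform $G$ without real zeros, whose measure has at most $n-1-k$ sign changes.

Suppose $k\ge n-2$ and this measure takes both signs. Then it equals $\pm(\nu_1-\nu_2)$, where $\nu_1,\nu_2$ are nonzero positive measures on disjoint intervals, with $\nu_1$ on the left. The ratio $\int e^{-pv}d\nu_1\big/\int e^{-pv}d\nu_2$ tends to $\infty$ as $v\to+\infty$ and to $0$ as $v\to-\infty$. So $G$ has a real zero, a contradiction. ∎

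**Lemma D.2 (Coalescence).** Suppose $f(v_0)\ne0$. There are $p\in[p_1,p_n]$ and a polynomial $Q$ of degree less than $n$, with only real zeros, such that
$$Q(v_0)e^{-pv_0}=f(v_0),\qquad|Q(v)|e^{-pv}\le|f(v)|\quad\text{for all }v\in\mathbb R.$$

*Proof.* Call $n-1-k\ge0$ the *defect* of $f$.

**Step I. Reduce the defect to at most one.** Suppose $k\le n-3$. Choose $k+3$ of the exponentials. Some nonzero combination $w$ of them vanishes at $v_1,\dots,v_k$, with multiplicities, and twice at $v_0$. By Lemma D.1, $w$ has no further zeros.

Thus $w/f$ extends to a real-analytic function whose only zero is a double zero at $v_0$. After a change of sign, $w/f\ge0$. This ratio has finite limits at $\pm\infty$, because $f$ contains both extreme exponents. Let $S=\sup(w/f)\in(0,\infty)$, and put
$$f_1=f-\frac wS=f\cdot\Big(1-\frac w{Sf}\Big).$$
Then $|f_1|\le|f|$ and $f_1(v_0)=f(v_0)$. Also, $f_1$ keeps all zeros of $f$ and uses no new exponents.

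If $S$ is attained, $f_1$ has more zeros than $f$. Otherwise $S$ is the limit of $w/f$ at $+\infty$ or $-\infty$, and $f_1$ loses the exponent $p_1$ or $p_n$. In both cases the defect drops. After finitely many steps it is at most one.

**Step II. Apply Jensen's inequality.** Lemma D.1 writes the resulting sum as $\pm\prod_j(v-v_j)\,G(v)$, with fewer than $n$ factors and $G(v)=\int e^{-rv}d\nu(r)$ for a positive measure $\nu$. Let $p$ be the mean of the probability measure $e^{-rv_0}d\nu(r)/G(v_0)$. Then $p\in[p_1,p_n]$ and $G(v)\ge G(v_0)e^{-p(v-v_0)}$. Take $Q(v)=\pm G(v_0)e^{pv_0}\prod_j(v-v_j)$. ∎

### D.2 Sampling at logarithmic nodes

**Lemma D.3.** Let $g(x)=x^mP(x)e^{-qx}$ with $q>0$, an integer $m\ge2$ and $m+\deg P\le N$. For every integer $a\ge1$,
$$\bigg|\sum_{s\ge a}\frac{g(\log(s/a))^2}s-\int_0^\infty g^2\bigg|\le\frac1a\Big(1+\frac{2qN}{m-1}\Big)\int_0^\infty g^2.$$

*Proof.* We first show that $\|g'\|\le\frac{qN}{m-1}\|g\|$ in $L^2(0,\infty)$. By scaling, assume $q=1/2$. The Laguerre functions $w_j(x)=x^me^{-x/2}L_j^{(2m-1)}(x)$ are orthogonal for the measure $dx/x$. They satisfy (Szegő, 1975, §5.1)
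$$-w_j''+\Big(\frac{m(m-1)}{x^2}+\frac14\Big)w_j=\frac{j+m}x\,w_j.$$
Expand $g$ in $w_0,\dots,w_{N-m}$ and integrate by parts. This gives
$$\int g'^2+m(m-1)\int\frac{g^2}{x^2}\le N\int\frac{g^2}x\le m(m-1)\int\frac{g^2}{x^2}+\frac{N^2}{4m(m-1)}\int g^2,$$
where the second step is the AM–GM inequality. The claim follows.

Now let $\Phi(s)=g(\log(s/a))^2/s$, so that $\int_a^\infty\Phi=\int_0^\infty g^2$. The sum $\sum_{s\ge a}\Phi(s)$ differs from this integral by at most
$$\int_a^\infty|\Phi'(s)|\,ds=\int_0^\infty\frac{|2gg'-g^2|}{ae^x}\,dx\le\frac{2\|g\|\|g'\|+\|g\|^2}a.\qquad∎$$

## E Some Background and Proof Preparation

**Proof of Proposition 2.2.** Fix the slopes, and let $V$ be the span of their kernels. Every linear function is a ReLU network of width two. So the errors $\operatorname{dist}_{\ell^1}(\rho,V)$ and $\operatorname{dist}_{\ell^2}(\rho,V)$ are achieved.

Conversely, the Hahn–Banach theorem gives a sequence $(a_s)$ with $|a_s|\le1$ that annihilates $V$ and satisfies $\sum_sa_s\rho(s)=\operatorname{dist}_{\ell^1}(\rho,V)$. The two inputs with $x_t=0$ and $x_{t-s}=\pm a_s$ have the same output and opposite targets. This proves the uniform lower bound.

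For Gaussian tokens, the best measurable predictor is the conditional expectation given $(x_t,z_1,\dots,z_H)$. It is linear, and $x_t$ is independent of the past. So its error is $\operatorname{dist}_{\ell^2}(\rho,V)$. In both cases, take the infimum over the slopes. ∎

**Lemma E.1 (Coalescing slopes).** Let $p$ exceed some valid slope, and let $\deg Q<k$. Then $Q(u)e^{-pu}$ is the $\ell^1$ limit, as $\eta\downarrow0$, of kernels that use only the slopes $p,p+\eta,\dots,p+(k-1)\eta$.

*Proof.* Take $Q\big((1-e^{-\eta u})/\eta\big)e^{-pu}$. These kernels converge pointwise. They are bounded by a fixed multiple of the summable kernel $(1+u)^ke^{-pu}$. ∎

**Hardy space facts.** Identify a kernel $g\in\ell^2$ with $\sum_{s\ge1}g(s)z^{s-1}$. This is an isometry onto the Hardy space $\mathbb H^2$ of the unit disk, with real coefficients. For $\lambda\in(0,1)$, put
$$B_\lambda(z)=\frac{z-\lambda}{1-\lambda z},\qquad k_\lambda(z)=\frac1{1-\lambda z}.$$
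Let $B=\prod_iB_{\lambda_i}^{m_i}$ be a finite Blaschke product with distinct $\lambda_i\in(0,1)$. We use three standard facts.

1. We have $|B|=1$ on the unit circle. So multiplication by $B$ is an isometry, and $(z^jB)_{j\ge0}$ is an orthonormal basis of $B\mathbb H^2$.
2. The space $K_B=(B\mathbb H^2)^\perp$ consists of the kernels $\sum_iP_i(s)\lambda_i^s$ with $\deg P_i<m_i$.
3. The projection of $k_\lambda$ onto $B\mathbb H^2$ is $B(\lambda)Bk_\lambda$, and $\langle k_\lambda,k_{\lambda'}\rangle=1/(1-\lambda\lambda')$.

Integrating the third fact against $\nu$ and using the first gives (6).
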